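# Online Data-Driven Linear Quadratic Tracking at Almost Quadratic Arithmetic Cost via Gramian Sketching

Claude

*Autonomous unpublished manuscript*

**Keywords:** Linear systems, data-driven control, linear quadratic tracking, Riccati equation, online algorithms.

**Abstract.** Online Data-EnablEd Policy Optimization (DeePO) takes one gradient step per sample to avoid solving a Riccati equation at every sample. With dense solvers, both cost order $n^3$ for $n$ states. We show that the optimum itself can be followed at almost the cost of recursive least squares. For $m$ inputs and a preview of $N$ steps, a randomized algorithm returns the certainty-equivalence linear quadratic tracking input of the current data to accuracy $\epsilon$, with failure probability $\delta$ per sample. For any integer $1\le h\le\log_2 n$, its worst-case cost per sample is
$$O((n+m)^2)+n^{1+1/h}(n+N)\log^{O(h)}\!\big(n\kappa/(\epsilon\delta)\big).$$
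This is $n^{2+o(1)}$ when $m,N=O(n)$ and $\kappa/(\epsilon\delta)$ is polynomial in $n$. The estimated models must be stabilizable, and $\kappa$ is a known bound on the norms of these models, their Riccati solutions, the weights and the inverse weights. No slow variation is needed. The main tool is a sketching theorem: a Gramian within a polynomial factor of an $r$-input Gramian is reproduced, up to a constant factor, by about $r$ random combinations of its own inputs. Operations are counted in exact real arithmetic. We make no claim about word length or numerical stability.

## 1 Introduction

The linear quadratic regulator and linear quadratic tracking (LQT) are the standard test problems for data-driven control. In the adaptive setting a sample arrives at every step, and the controller has one sampling period in which to use it. A method is therefore judged both by the input it produces and by its computation per sample.

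Indirect methods estimate a model and apply the certainty-equivalence (CE) controller, which is optimal for the estimate. Their statistical behavior is well understood (Mania et al., 2019; Simchowitz and Foster, 2020; Wang and Janson, 2021). Estimation is cheap, since recursive least squares costs $O((n+m)^2)$ per sample. The Riccati equation costs order $n^3$ (Laub, 1979), or about $n^{2.37}$ with fast matrix multiplication. It can be solved only occasionally (Abbasi-Yadkori and Szepesvári, 2011), but the controller then ignores the latest data.

Direct methods parameterize the policy by the data (De Persis and Tesi, 2020). DeePO makes this recursive and takes one gradient step per sample (Zhao et al., 2025a). Related schemes also make one policy update per sample (Zhao et al., 2025b; Bhole et al., 2026). Kang and You (2026) extended DeePO to LQT. They show that the optimizer of their data-based problem is the CE policy, and they give the repeated Riccati solve as a reason to approach it by gradient steps. Their guarantee then carries an optimization transient, a step-size restriction, and a requirement that the signal-to-noise ratio dominate the condition number of a data matrix. Each gradient also involves two Lyapunov equations, so a dense implementation is still cubic. The underlying question remains: how much computation does it take to apply, at every step, the input that is optimal for all the data so far?

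A new sample changes the model by rank one, but it can change the Riccati solution $P$ in every direction. For example, let $B=0$, $Q=I$, $Ae_i=e_{i-1}$ for $i\ge2$, and $Ae_1=ae_n$. Moving $a$ from $0$ to $1/\sqrt2$ adds $nI$ to $P=\mathrm{diag}(1,\dots,n)$. Updating methods that seek a correction of small numerical rank (Kressner et al., 2020) cannot be fast here. Nearly quadratic updates are known for fixed matrix formulas (van den Brand, 2021), normal forms of generic matrices (Frandsen and Sankowski, 2011), and symmetric eigendecompositions (Gu and Eisenstat, 1994). Such techniques can follow the eigenvectors of the Hamiltonian matrix. However, recovering $P$ requires inverting a dense block of these eigenvectors, and the whole block changes. We know of no earlier bound below the cost of a fresh solve that allows any number of inputs and depends only polylogarithmically on the conditioning.

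This paper first reduces the LQT input to one product of $P$ with a vector. We then show that, after a semidefinite change of rank $r$, the new product is obtained from the old one by solving a linear system whose matrix is a Gramian. This Gramian may have $n$ inputs, but it is within a polynomial factor of one with $r$ inputs. Theorem 1 shows that a small random sketch of its inputs is then a preconditioner. Sketch-based preconditioning is standard (Rokhlin and Tygert, 2008), and Siami et al. (2021) sparsify Gramians with time-varying actuator schedules. Our sketch is constant in time, which keeps the displacement structure needed to factor it quickly.

We then arrange these updates on several time scales, using the familiar device of rebuilding in the background (Overmars, 1983). Theorem 3 gives the resulting cost, $n^{2+o(1)}$ per sample under the conditions in the abstract. The algorithm does not use fast matrix multiplication. It returns the input without forming the gain matrices. The result concerns arithmetic complexity, and we report no numerical experiments.

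Section 2 states the problem and Section 3 gives its Hamiltonian form. Sections 4 and 5 present the batch update and the online algorithm. Section 6 concludes. Proofs are in the appendices.

## 2 Problem Formulation

We write $[X;Y]$ for vertical stacking, $X^*$ for the conjugate transpose and $\|\cdot\|$ for the spectral norm. The letter $c$ denotes an absolute constant that may grow from line to line, and $n\ge2$.

### 2.1 The model-based LQT problem

Consider $x_{t+1}=Ax_t+Bu_t+w_t$, with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The stage cost is $(x_t-z_t)^\top Q(x_t-z_t)+u_t^\top Ru_t$, where $Q,R\succ0$. If $(A,B)$ is stabilizable, then
$$P=Q+A^\top(P^{-1}+G_0)^{-1}A,\qquad G_0=BR^{-1}B^\top \tag{1}$$
has a stabilizing solution $P\succ0$. Put
$$K_v=(R+B^\top PB)^{-1}B^\top,\qquad K=-K_vPA,\qquad A_c=A+BK=(I+G_0P)^{-1}A.$$
The controller sees $z_{t+1},\dots,z_{t+N}$ and treats the reference as constant afterwards. The LQT input is
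$$u_t=Kx_t+K_vv_t,\qquad v_t=\sum_{j\ge0}(A_c^\top)^jQz_{t+\min(j+1,N)}. \tag{2}$$
Equivalently,
$$u_t=-R^{-1}B^\top\lambda^+,\qquad \lambda^+=(I+PG_0)^{-1}(PAx_t-v_t). \tag{3}$$
We write $\bar z_t=\max_{1\le j\le N}\|z_{t+j}\|$.

### 2.2 Certainty-equivalence LQT and its direct form

Let $D_{0,t}$ have columns $[u_s;x_s]$ and $X_{1,t}$ have columns $x_{s+1}$, for $s<t$. Suppose that $D_{0,t_0}$ has full row rank. The estimate $\widehat\Theta_t=[\widehat B_t,\widehat A_t]=X_{1,t}D_{0,t}^\dagger$ satisfies
$$\widehat\Theta_{t+1}=\widehat\Theta_t+\xi_tk_t^\top, \tag{4}$$
and recursive least squares finds the vectors $\xi_t,k_t$ in $O((n+m)^2)$ operations.

Let $u_t^{\rm ce}$ be the input (2) for the model $\widehat\Theta_t$. By Kang and You (2026, Theorem 1), its gains also optimize their covariance-parameterized problem. It is thus the input that online DeePO approximates.

### 2.3 The online computation problem

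We want to compute $u_t^{\rm ce}$ to a prescribed accuracy at every $t\ge t_0$. Each real addition, subtraction, multiplication, division, square root, comparison and fair coin flip counts as one operation. Only (4) is used, so the results also cover least squares with a forgetting factor and other rank-one estimators.

## 3 Hamiltonian Reformulation of Data-Driven LQT

In this section we introduce a class of Hermitian matrices and reduce (2) to a single query about one of them.

### 3.1 Regular matrices

Let
$$\mathcal H=\begin{bmatrix}S&F^*\\F&-G\end{bmatrix},\qquad J=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\qquad \Sigma=\begin{bmatrix}0&I\\I&0\end{bmatrix}.$$
A complex Hermitian matrix $\mathcal H$ is *$\tau$-regular* if $\|\mathcal H\|\le\tau$ and $S,G\succeq\tau^{-1}I$. We always take $\tau\ge n+2$.

**Lemma 1.** *Let $\mathcal H$ be $\tau$-regular. Then $\|(i\omega I-J\mathcal H)^{-1}\|\le\tau$ for real $\omega$. The stable and antistable subspaces of $J\mathcal H$ are the ranges of $[I;P]$ and $[I;P_-]$, where $P$ and $-P_-$ are Hermitian with eigenvalues in $[1/(3\tau^2),3\tau^2]$. The matrices $F_c=F-GP$ and $W=(P-P_-)^{-1}$ satisfy*
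$$F_cW+WF_c^*=-G,\qquad \|e^{F_cs}\|\le\tau^ce^{-s/\tau^c}\quad(s\ge0).$$

An *$\alpha$-solver* for $\mathcal H$ is a procedure that, for every $x$, returns $Px$ with error at most $\alpha\|x\|$.

### 3.2 Reduction of LQT to one solver call

For a model $(A,B)$ and $\eta>0$, define the Cayley transform
$$\mathcal D=\begin{bmatrix}Q&A^\top+I\\A+I&-G_0-\eta I\end{bmatrix},\qquad \mathcal H=\Sigma-2\Sigma\mathcal D^{-1}\Sigma. \tag{5}$$
Let $\varphi_j(s)=\big(\frac{1-s}{1+s}\big)^j$ for $\operatorname{Re}s>0$ and $\psi(s)=\frac{1+s}{1-s}$ for $\operatorname{Re}s<0$. Extend each by zero to the other half-plane. Consider
$$\begin{aligned}
y^+&=-\sum_{j\ge0}\varphi_j(J\mathcal H)\,[0;Qz_{t+\min(j+1,N)}],\\
\bar x&=x_t-[I,0]\,\varphi_1(J\mathcal H)y^+,\\
u&=-R^{-1}B^\top\operatorname{Re}\,[0,I]\big(y^++\psi(J\mathcal H)[\bar x;P\bar x]\big).
\end{aligned} \tag{6}$$

**Lemma 2.** *Let $(A,B)$ be stabilizable and $0<\epsilon<1/2$. Let $\kappa\ge2$ bound the norms of $[B,A]$, $Q^{\pm1}$, $R^{\pm1}$ and the solution of (1). There are choices $\eta=\epsilon\kappa^{-O(1)}$, $\tau=(n\kappa/\epsilon)^{O(1)}$ and an absolute constant $c_1\ge2$ such that:*

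1. *The matrix $\mathcal H$ in (5) is $\tau$-regular.*
2. *An update (4) changes $\mathcal H$ by rank at most two. The factors of the change are found in $O((n+m)^2)$ operations.*
3. *Let $\widetilde{\mathcal H}$ be Hermitian with $\|\widetilde{\mathcal H}-\mathcal H\|\le\tau^{-c_1}$. Evaluating (6) with $\widetilde{\mathcal H}$ and a $\tau^{-c_1}$-solver for $\widetilde{\mathcal H}$ gives (2) with error at most $\epsilon(\|x_t\|+\bar z_t)$.*

## 4 Batch Update of the Riccati Solution

In this section we turn a solver for $\mathcal H$ into a solver for
$$\mathcal H'=\mathcal H+\sigma UU^*,\qquad \sigma\in\{1,-1\},\quad U\in\mathbb C^{2n\times r},\quad 1\le r\le2n. \tag{7}$$
Primes mark quantities that belong to $\mathcal H'$.

### 4.1 Updating the eigenvectors

*Eigendata* of a regular $\mathcal H$ consist of a Cholesky factor $E$ with $G=EE^*$, a matrix $D=\mathrm{diag}(d_i)$ with distinct entries in the open right half-plane, and $X=[X^s,X^u]$ such that
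$$J\mathcal HX=X\,\mathrm{diag}(-D,D^*),\qquad X^*JX=J. \tag{8}$$
They have *size* $\beta$ if $\|X\|\le\beta$ and $|d_i-d_j|\ge1/\beta$ for $i\ne j$.

The next lemma adapts an idea of Gu and Eisenstat (1994): approximate eigenvalues are exact for a nearby update.

**Lemma 3.** *Let $\mathcal H$ and $\mathcal H+\sigma ww^*$ be $\tau$-regular, and let $0<\theta_0\le\tau^{-4}$. Suppose we are given eigendata of $\mathcal H$ of size $\beta\ge1/\theta_0$ and a set $\mathcal Z$ of at most $n$ points. In $O(n\log^2n\,(n+\log\log\beta))$ operations one can compute $\widetilde w$ with $\|\widetilde w-w\|\le\theta_0$, and exact eigendata of $\mathcal H+\sigma\widetilde w\widetilde w^*$ of size $\beta^{O(n^2)}$ with no $d_j'$ in $\mathcal Z$. Moreover $X'=XC$, where $C$ and $C^*$ can be applied to a vector in $O(n\log^2n)$ operations.*

Eigendata determine $P$ through $X^s=[I;P]X_1$. It remains to avoid inverting the $n\times n$ block $X_1$.

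### 4.2 Sketching a Gramian

For $\Lambda\in\mathbb C^{n\times n}$ with spectrum in the open right half-plane, let
$$\mathcal L(\Omega)=\int_0^\infty e^{-\Lambda s}\Omega e^{-\Lambda^*s}\,ds.$$
This is the solution $M$ of $\Lambda M+M\Lambda^*=\Omega$.

**Theorem 1.** *Let $\Phi\in\mathbb C^{n\times p}$ and $M=\mathcal L(\Phi\Phi^*)\succ0$. Suppose that some $\Omega_0\succeq0$ of rank at most $r$ and some $\gamma\ge2$ satisfy*
$$\gamma^{-1}M\preceq\mathcal L(\Omega_0)\preceq\gamma M.$$
*Let $0<\delta<1/2$ and $k=\lceil c\,r\log\gamma\,\log^2(npr\gamma/\delta)\rceil$. Draw $\zeta_1,\dots,\zeta_k$ independently and uniformly from $\{\pm1\}^p$. With probability at least $1-\delta$,*
$$\tfrac12M\preceq\frac1k\sum_{j=1}^k\mathcal L(\Phi\zeta_j\zeta_j^\top\Phi^*)\preceq\tfrac32M.$$

The sketch does not use $\Omega_0$. It needs no bound on the damping of $\Lambda$, and $k$ may be far smaller than the rank of $\Phi$.

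### 4.3 Updating the solver

The correction to $P$ is governed by a Gramian of this kind.

**Lemma 4.** *Let $\mathcal H,\mathcal H'$ in (7) be $\tau$-regular, with given eigendata such that $d_i\ne d_j'$ for all $i,j$. In $O(rn^2)$ operations one can prepare a diagonal $\Lambda$ with entries in the open right half-plane and matrices $T=[T_1;T_2]$, $M_e$, $\Phi_e$, $\Psi$. Each of these, and its adjoint, can be applied to a vector in $O(n^2)$ operations. Define*
$$Y=T_2-PT_1,\qquad M=M_e+\sigma T_1^*Y,\qquad \Phi=\Phi_e+Y^*\Psi\in\mathbb C^{n\times(r+n)}.$$
*Then:*

1. *$M\succ0$, $T_1=-WY$ and $P'=P+\sigma YM^{-1}Y^*$.*
2. *$M=\mathcal L(\Phi\Phi^*)$ and $\|\Psi\|\le\tau^c$.*
3. *$Y^*Y\preceq\tau^cM$ and $\mathcal L(Y^*Y)\preceq\tau M$.*
4. *$\tau^{-c}M\preceq\mathcal L(\Omega_0)\preceq\tau^cM$ for some $\Omega_0\succeq0$ of rank at most $r$.*

A product with $Y$, $Y^*$, $M$ or $\Phi$ needs one call of the old solver. We can therefore sample the sketch of Theorem 1 and use it to precondition systems in $M$.

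**Theorem 2.** *There is an absolute constant $c_0$ with the following property. In the setting of Lemma 4, suppose we have an $\alpha$-solver for $\mathcal H$, with $0<\alpha\le\tau^{-c_0}$ and cost $q\ge n^2$ per call. Let $0<\delta<1/2$. In $O(rq\log^3(\tau/\delta))$ operations one can build a procedure that costs $O(q\log(1/\alpha))$ per call and, with probability at least $1-\delta$, is a $\tau^{c_0}\alpha$-solver for $\mathcal H'$.*

## 5 Online Algorithm for LQT

Applying Theorem 2 at every sample would nest the solvers ever more deeply. In this section we keep the nesting depth below a fixed bound.

### 5.1 Algorithm Design

Let $\mathcal H_t$ be the matrix (5) for $\widehat\Theta_t$. A difference $\mathcal H_t-\mathcal H_s$ is generally indefinite, so we first split it. Suppose that its range is spanned by $\rho$ known vectors. Let $O_1$ and $O_2$ be orthonormal bases for the spans of their upper and lower halves. Consider the path
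$$\mathcal H_s\ \to\ \mathcal H_s-3\tau\,\mathrm{diag}(0,O_2O_2^*)\ \to\ \mathcal H_t+3\tau\,\mathrm{diag}(O_1O_1^*,0)\ \to\ \mathcal H_t. \tag{9}$$
If the endpoints are $\tau$-regular, all four matrices are $4\tau$-regular. The first and last increments are negative semidefinite. The middle one is positive semidefinite because $\|\mathcal H_t-\mathcal H_s\|\le2\tau$. Thus each has the form (7), with rank at most $2\rho$.

A *node* consists of a regular matrix, its eigendata, a solver, and a table of the vectors $X^*J[0;Qz_{t+j}]$, $1\le j\le N$. To *derive* one node from another, we follow (9). In each of its three stages we apply Lemma 3 to the columns of $U$ in turn, and then apply Theorem 2. A *root* is a node built from scratch, with $P$ formed explicitly.

**Algorithm 1: Online CE tracking**

*Input:* initial data, parameters $\kappa,\epsilon,\delta,h$, and periods $r_j=\lceil n^{j/h}\rceil$ for $0\le j\le h$.

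1. Build an initial root for $\mathcal H_{t_0}$.
2. For $t=t_0,t_0+1,\dots$:
   - (a) Update $\widehat\Theta_t$ and store the factors of the change in $\mathcal H_t$. Add the new reference to the tables of the latest completed nodes.
   - (b) For each $j$ with $r_j\mid t-t_0$, start a level-$j$ node for $\mathcal H_t$. If $j=h$, it is a root. Otherwise derive it from the latest level-$(j+1)$ node completed before time $t$, or from the initial root if there is none.
   - (c) Advance all constructions, spreading each level-$j$ construction over $r_j$ samples.
   - (d) Evaluate (6) with the level-0 node just completed, and apply the result as $u_t$.

### 5.2 Complexity Analysis

**Assumption 1.** Every $(\widehat A_t,\widehat B_t)$, $t\ge t_0$, is stabilizable. A known $\kappa\ge2$ bounds the norms of $Q^{\pm1}$, $R^{\pm1}$, every $\widehat\Theta_t$ and every corresponding solution of (1).

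Nothing is assumed about the distribution of the noise. The noise and the reference may depend on all earlier inputs.

**Theorem 3.** *Let Assumption 1 hold, let $\epsilon,\delta\in(0,1/2)$, and let $1\le h\le\log_2n$ be an integer. Put $\ell=\log(n\kappa/(\epsilon\delta))$. Given the initial sample covariances, Algorithm 1 needs $O((n+m)^3)+n^2(n+N)\ell^{O(1)}$ operations to start. At every sample it uses at most*
$$O((n+m)^2)+n^{1+1/h}(n+N)\,\ell^{O(h)}$$
*operations of the model in Section 2.3. For each $t$, with probability at least $1-\delta$,*
$$\|u_t-u_t^{\rm ce}\|\le\epsilon(\|x_t\|+\bar z_t). \tag{10}$$
*If $m,N=O(n)$ and $\ell=n^{o(1)}$, then $h=\lfloor\sqrt{\log n/\log\ell}\rfloor$ gives $n^{2+o(1)}$ operations per sample.*

Light damping, cheap control and proximity to a loss of stabilizability affect the cost only through $\log\kappa$.

**Remark 1.** Suppose that the true plant is stabilizable. Let $W_{0,t}$ have columns $w_s$, $s<t$, and let $\mathrm{SNR}_t=\sigma_{\min}(D_{0,t})/\|W_{0,t}\|$. Then $\|\widehat\Theta_t-[B,A]\|\le1/\mathrm{SNR}_t$. Near $(A,B)$, the gains are smooth and the powers of $A_c$ decay uniformly. Hence, if $\mathrm{SNR}_t$ stays above a constant depending on $(A,B,Q,R)$, a finite $\kappa$ exists. Whenever (10) holds, $u_t$ is then within
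$$(\nu/\mathrm{SNR}_t+\epsilon)(\|x_t\|+\bar z_t)$$
of the input (2) for the true plant, where $\nu$ depends only on $(A,B,Q,R)$. This bound has no optimization transient and no step-size condition.

## 6 Conclusion

For stabilizable estimates with polynomially bounded data and $m,N=O(n)$, the CE tracking input can be computed at every sample, to inverse-polynomial accuracy and with high probability, in $n^{2+o(1)}$ arithmetic operations. Up to the factor $n^{o(1)}$, this is the cost of updating the sample covariances. In terms of operation counts, following the optimizer of the data-driven LQT problem is therefore asymptotically cheaper than one dense gradient step toward it.

The main open question is numerical. Our use of Lemma 3 involves perturbations that are doubly exponentially small in $n$, and the logarithmic factors in Theorem 3 are large. We do not know whether the same exponent can be reached with polylogarithmic word length.

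## Appendix A. Proofs in Section 3

### A.1 Proof of Lemma 1

The Hermitian part of $\Sigma(i\omega I-J\mathcal H)$ is $\mathrm{diag}(S,G)$, which gives the resolvent bound.

Since $S,G\succ0$, the equation $S+F^*P+PF-PGP=0$ has a stabilizing solution $P\succ0$ and an antistabilizing solution $P_-\prec0$. Their graphs are the two invariant subspaces (Lancaster and Rodman, 1995). Testing the equation on a unit eigenvector with eigenvalue of modulus $p$ gives
$$p^2\le\tau^2(1+2p),\qquad p^2+2p\ge\tau^{-2}.$$
These imply the eigenvalue bounds. The decay bound follows from $F_c^*P+PF_c=-S-PGP$.

For every Hermitian $Z$, expansion gives
$$[I;Z]^*\mathcal H[I;Z]=F_c^*(Z-P)+(Z-P)F_c-(Z-P)G(Z-P). \tag{11}$$
Take $Z=P_-$ and multiply by $W$ on both sides to obtain the equation for $W$. ∎

We also record an identity for any two regular matrices. Since $\mathcal H[I;P]=-J[I;P]F_c$, and likewise for $\mathcal H'$,
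$$F_c^*(P'-P)+(P'-P)F_c'=-[I;P]^*(\mathcal H'-\mathcal H)[I;P']. \tag{12}$$
For two $\tau$-regular matrices, Lemma 1 then gives $\|P'-P\|\le\tau^c\|\mathcal H'-\mathcal H\|$.

### A.2 Proof of Lemma 2

*Regularization.* Let $P_\eta$ and $A_\eta$ be the Riccati solution and closed loop when $G_0$ is replaced by $G_\eta=G_0+\eta I$. This replacement adds inputs, so $Q\preceq P_\eta\preceq P$. The Lyapunov inequalities bound both $\|A_c^j\|$ and $\|A_\eta^j\|$ by $\kappa(1-\kappa^{-2})^{j/2}$. Subtracting the two Riccati equations gives
$$P-P_\eta=A_c^\top(P-P_\eta+\eta PP_\eta)A_\eta.$$
Thus $\|P-P_\eta\|\le\kappa^c\eta$.

Both $(I+PG_0)^{-1}$ and $(I+P_\eta G_\eta)^{-1}$ have norm at most $\kappa^2$. It follows that $\sum_j\|A_c^j-A_\eta^j\|\le\kappa^c\eta$, and that (3) changes by at most $\kappa^c\eta(\|x_t\|+\bar z_t)$. Choose $\eta$ so that $\kappa^c\eta\le\epsilon/2$. For the rest of this proof, $P$, $A_c$ and $v_t$ refer to $G_\eta$.

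*Part 1.* The symmetric part of $\mathrm{diag}(I,-I)\mathcal D$ is $\mathrm{diag}(Q,G_\eta)$, so $\|\mathcal D^{-1}\|\le1/\eta$. Block inversion gives
$$S=2\big(G_\eta+(A+I)Q^{-1}(A+I)^\top\big)^{-1},\qquad G=2\big(Q+(A+I)^\top G_\eta^{-1}(A+I)\big)^{-1}.$$
Regularity follows.

*Part 2.* Write $k=[k_u;k_x]$ and $b=BR^{-1}k_u+\frac12(k_u^\top R^{-1}k_u)\xi$. The change in $\mathcal D$ is $[0;\xi][k_x;-b]^\top$ plus its transpose. Maintain $\mathcal D^{-1}$ by the Woodbury formula.

*Part 3.* Consider pairs $y=[x;\lambda]$ and $\hat y=[x^+;\lambda^+]$ with
$$x^+=Ax-G_\eta\lambda^+,\qquad \lambda=Qx+A^\top\lambda^+. \tag{13}$$
These equations say that $\mathcal D[x;\lambda^+]=\Sigma(y+\hat y)$. By (5), this is equivalent to
$$\hat y-y=J\mathcal H(\hat y+y). \tag{14}$$
The pair $([I;P]x,\,[I;P]A_cx)$ satisfies (13). Hence $P$ is also the matrix of Lemma 1, and $F_c=(A_c-I)(A_c+I)^{-1}$.

From $[-P,I]J\mathcal H=-F_c^*[-P,I]$ we get
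$$[-P,I]\varphi_j(J\mathcal H)=(A_c^\top)^j[-P,I],\qquad\text{so}\qquad[-P,I]y^+=-v_t.$$
The pairs $(\varphi_1(J\mathcal H)y^+,\,y^+)$ and $([I;P]\bar x,\,\psi(J\mathcal H)[I;P]\bar x)$ both satisfy (14). Their sum therefore satisfies (13), with $x=x_t$ and $\lambda^+=Px^+-v_t$. Eliminating $x^+$ gives the regularized form of (3). Thus (6) computes it exactly.

Finally, write $\varphi_j(J\mathcal H)$ as a Cauchy integral over the boundary of $\{\operatorname{Re}s\ge1/(2\tau),\ |s|\le2\tau\}$. On this contour the resolvent has norm at most $2\tau$, and $|\varphi_j|\le(1-\tau^{-c})^j$. Consequently,
$$\sum_j\|\varphi_j(J\mathcal H)\|\le\tau^c,\qquad \sum_j\|\varphi_j(J\widetilde{\mathcal H})-\varphi_j(J\mathcal H)\|\le\tau^c\|\widetilde{\mathcal H}-\mathcal H\|.$$
The reflected contour gives the same bounds for $\psi$. Together with (12), they show that (6) changes by at most $\tau^{c-c_1}(\|x_t\|+\bar z_t)$. For large $c_1$ we have $\tau^{c-c_1}\le\epsilon/2$. ∎

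## Appendix B. Proofs in Section 4

We use four algorithmic facts.

- **(F1)** If a polynomial of degree $d$ has its zeros in the unit disc, they can all be found within $2^{-b}$ in $O(d\log^2d\,(\log^2d+\log b))$ arithmetic operations (Pan, 2002).
- **(F2)** A $d\times d$ Cauchy matrix can be applied to a vector in $O(d\log^2d)$ operations (Gerasoulis, 1988).
- **(F3)** Let $\Lambda_1,\Lambda_2$ be diagonal, with $\Lambda_1$ and $-\Lambda_2$ having disjoint spectra. Suppose that a nonsingular $n\times n$ matrix $\mathcal K$ satisfies $\Lambda_1\mathcal K+\mathcal K\Lambda_2=\Phi_1\Phi_2^*$, with given factors having $k$ columns. Then a pivoted LU factorization of $\mathcal K$ costs $O(kn^2)$ (Gohberg et al., 1995).
- **(F4)** A Cholesky factor can be updated or downdated by rank one in $O(n^2)$ operations (Gill et al., 1974).

### B.1 Proof of Lemma 3

Put $\Lambda_0=\mathrm{diag}(-D,D^*)$ and $f=X^*w=[a;b]$. By (8), $\|X^{-1}\|=\|X\|$ and
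$$X^{-1}J(\mathcal H+\sigma ww^*)X=\Lambda_0+\sigma Jff^*.$$
First replace each $a_i$ of modulus below $\beta^{-4}$ by $\beta^{-4}$. This moves $w$ by at most $\theta_0/2$ and leaves the updated matrix $2\tau$-regular.

Let $\chi$ be the characteristic polynomial of $\Lambda_0$. The new characteristic polynomial is $\chi(s)g(s)$, where
$$g(s)=1+\sum_i\Big(\frac{\rho_i}{s+d_i}-\frac{\bar\rho_i}{s-\bar d_i}\Big),\qquad\rho_i=-\sigma\bar a_ib_i. \tag{15}$$
Its coefficients cost $O(n^2)$ to compute. Its zeros are symmetric about the imaginary axis, at distance at least $1/(2\tau)$ from it, and of modulus at most $2\tau$.

Let $\theta=\beta^{-cn}$. By (F1), after scaling, find the left half-plane zeros within $\theta$. Move the approximations one at a time, each by $O(n\theta)$, to points $-d_j'$. Choose these so that the $d_j'$ are at least $\theta$ from each other, from the $d_i$, and from $\mathcal Z$. This is possible because each of the at most $3n$ forbidden points excludes at most one of $3n+1$ collinear candidates spaced $3\theta$ apart. With binary search, all choices together cost $O(n^2\log n)$.

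The function
$$\widetilde g(s)=\prod_j(s+d_j')(s-\bar d_j')\big/\chi(s)$$
is real on the imaginary axis and tends to one at infinity. It therefore has the form (15), with some residues $\widetilde\rho_i$. The product formula for residues gives $|\widetilde\rho_i-\rho_i|\le\beta^{O(n)}\theta$. Set
$$\widetilde b_i=-\sigma\widetilde\rho_i/\bar a_i,\qquad\widetilde f=[a;\widetilde b],\qquad\widetilde w=X^{-*}\widetilde f.$$
If the constant in $\theta$ is large enough, $\|\widetilde w-w\|\le\theta_0$. By construction, the eigenvalues of $\Lambda_0+\sigma J\widetilde f\widetilde f^*$ are exactly $-d_j'$ and $\bar d_j'$.

An eigenvector for the eigenvalue $\mu$ is $e(\mu)=(\mu I-\Lambda_0)^{-1}J\widetilde f$. Since the matrix is Hamiltonian, $e(\mu)^*Je(\mu')=0$ unless $\mu'=-\bar\mu$. Direct calculation gives
$$e(-d_j')^*Je(\bar d_j')=-\sigma\,\frac{d\widetilde g}{ds}(\bar d_j'),$$
which has modulus at least $\theta^{2n}\beta^{-O(n)}$. Divide $e(\bar d_j')$ by this number, and let $C$ be the resulting eigenvector matrix. Then $X'=XC$ satisfies (8), with size $\beta^{O(n^2)}$.

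The matrix $C$ is a Cauchy matrix with scaled rows and columns. Facts (F2) and (F4) give the stated costs. ∎

### B.2 Proof of Theorem 1

We use the reproducing kernel thesis for Hankel operators, due to Bonsall (1984), in the vector-valued form of Treil (2015). For a Hankel operator $\Gamma$ from scalar $H^2$ to square-summable sequences with values in a Hilbert space,
$$\|\Gamma\|\le c\sup_{|a|<1}\|\Gamma k_a\|,\qquad k_a(z)=\frac{\sqrt{1-|a|^2}}{1-\bar az}. \tag{16}$$
The constant does not depend on the dimension.

*Step 1: normalization.* A change of coordinates makes $M=I$. Put
$$Z=(I-\Lambda)(I+\Lambda)^{-1},\qquad H=\sqrt2(I+\Lambda)^{-1}\Phi.$$
Then $I-ZZ^*=HH^*$, so $Z$ is a contraction, and its spectral radius is below one.

For the $i$th column $H_i$, define $\mathcal T_i:H^2\to\mathbb C^n$ by $\mathcal T_if=f(Z)H_i$. With $\mathcal T_\zeta=\sum_i\zeta_i\mathcal T_i$,
$$\mathcal L(\Phi\zeta\zeta^\top\Phi^*)=\mathcal T_\zeta\mathcal T_\zeta^*,\qquad\sum_i\mathcal T_i\mathcal T_i^*=I.$$
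The map $f\mapsto\big((I-Z^*Z)^{1/2}Z^jf(Z)H\big)_{j\ge0}$ is a Hankel operator, with matrix values measured in the Frobenius norm. By telescoping, the image of $f$ has norm $\|f(Z)H\|_F$. Hence (16) gives
$$\Big\|\sum_i\mathcal T_i^*\mathcal T_i\Big\|=\sup_{\|f\|=1}\|f(Z)H\|_F^2\le c\sup_{|a|<1}\|k_a(Z)H\|_F^2. \tag{17}$$

*Step 2: the kernel bound.* Let $Z_a=(Z-aI)(I-\bar aZ)^{-1}$. Every matrix $V$ satisfies
$$V-Z_aVZ_a^*=k_a(Z)(V-ZVZ^*)k_a(Z)^*.$$
Taking $V=I$ shows that $Z_a$ is a contraction and that
$$\|k_a(Z)H\|_F^2=\sum_i(1-s_i^2),$$
where $s_1\ge\dots\ge s_n$ are the singular values of $Z_a$.

Suppose $r<n$, and take $V=\mathcal L(\Omega_0)$. Then $V-Z_aVZ_a^*$ is positive semidefinite of rank at most $r$. Thus $V^{-1/2}Z_aV^{1/2}$ is a contraction with at least $n-r$ singular values equal to one. Passing to exterior powers,
$$1\le\|\wedge^{n-r}V^{-1/2}\|\,\|\wedge^{n-r}V^{1/2}\|\prod_{i\le n-r}s_i\le\gamma^r\prod_{i\le n-r}s_i.$$
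For the last inequality, note that the product of the two norms equals the product of the $r$ largest eigenvalues of $V^{1/2}$ divided by the product of the $r$ smallest. Since $1-x\le-\log x$,
$$\sum_i(1-s_i^2)\le r+2r\log\gamma.$$
This is trivial for $r\ge n$. So (17) is at most $\nu:=c\,r\log\gamma$, where we take $\nu\ge1$.

*Step 3: concentration.* All $\mathcal T_i$ vanish on the orthogonal complement of one subspace of dimension at most $np$. The inequality for matrix Rademacher series (Tropp, 2015, Theorem 4.1.1) therefore gives
$$\Pr(\|\mathcal T_\zeta\|^2>u)\le2np\,e^{-u/(2\nu)}.$$
Take $u_0=c\nu\log(np\nu k/\delta)$, and replace each matrix $\mathcal T_{\zeta_j}\mathcal T_{\zeta_j}^*$ by zero if its norm exceeds $u_0$. With probability at least $1-\delta/2$, nothing is replaced. Integrating the tail shows that the truncated matrices have mean between $0.9I$ and $I$.

By the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1), their average lies between $I/2$ and $3I/2$, except with probability $2ne^{-k/(cu_0)}$. For the stated $k$ this is at most $\delta/2$. ∎

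### B.3 Proof of Lemma 4

Write $U=[U_1;U_2]$, and note that $\|U\|^2\le2\tau$. Put
$$\Delta=\sigma(P'-P),\qquad C_0=U^*[I;P],\qquad C_1=U^*[I;P']=C_0+\sigma U_2^*\Delta.$$
Apply (11) to $\mathcal H'$ at $Z=P$ and to $\mathcal H$ at $Z=P'$. Together with (12), this gives
$$F_c'^*\Delta+\Delta F_c'=-C_0^*C_0-\Delta G'\Delta\qquad(\sigma=1), \tag{18}$$
$$F_c^*\Delta+\Delta F_c=-C_1^*C_1-\Delta G\Delta\qquad(\sigma=-1), \tag{19}$$
$$F_c^*\Delta+\Delta F_c'=-C_0^*C_1\qquad(\sigma=\pm1). \tag{20}$$
In particular, $\Delta\succeq0$.

If $\Delta x=0$, then (18) or (19) gives $C_0x=C_1x=0$, and (20) gives $\Delta F_c'x=0$. A nonzero kernel would thus contain an eigenvector $x$ of $F_c'$. The vector $[I;P']x$ would be an eigenvector of both $J\mathcal H$ and $J\mathcal H'$ with the same eigenvalue. The spectra are disjoint, so $\Delta\succ0$.

By (8), we have $X^s=[I;P]X_1$, $F_cX_1=-X_1D$ and $[-P,I]X^u=X_1^{-*}$. The antistable spectral projector of $J\mathcal H$ is $X^uX^{s*}J$. In both cases below the columns of $T$ lie in its range. Hence $T_2=P_-T_1$, which gives $T_1=-WY$.

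**Case $\sigma=1$.** Take
$$T=X^uX^{s*}JX'^s,\quad M_e=X'^{s*}JT,\quad\Lambda=D'^*,\quad\Phi_e=[X'^{s*}U,\,0],\quad\Psi=[-U_2,\,E'].$$
The products are stored in factored form.

Since $[-P,I]$ annihilates the stable subspace of $J\mathcal H$, we get $Y=[-P,I]X'^s=\Delta X_1'$. Also $M_e=X_1'^*(Y-\Delta T_1)$, and $T_1^*Y=-Y^*WY$ is Hermitian. Therefore
$$M=X_1'^*\Delta X_1',$$
which proves part 1. Next, $\Phi=[X_1'^*C_0^*,\,Y^*E']$, so (18) gives part 2. Part 3 follows from $\Delta^2\preceq\|\Delta\|\Delta$ and $\Phi\Phi^*\succeq\tau^{-1}Y^*Y$.

For part 4, take $\Omega_0=X_1'^*C_1^*C_1X_1'$. Fix $x$ and let
$$y(s)=C_1e^{F_c's}x,\qquad p(s)=\Delta e^{F_c's}x.$$
We must compare $x^*\Delta x$ with $\|y\|_{L^2}^2$. By (18),
$$x^*\Delta x=\|y-U_2^*p\|_{L^2}^2+\|E'^*p\|_{L^2}^2. \tag{21}$$
This gives $\|p\|_{L^2}^2\le\tau x^*\Delta x$, and then $\|y\|_{L^2}^2\le\tau^cx^*\Delta x$. Conversely, (20) yields
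$$p(s)=\int_0^\infty e^{F_c^*u}C_0^*y(s+u)\,du.$$
By Lemma 1, $\|p\|_{L^2}\le\tau^c\|y\|_{L^2}$. So (21) gives $x^*\Delta x\le\tau^c\|y\|_{L^2}^2$.

**Case $\sigma=-1$.** By the adjoint of (20), the nonsingular matrix $\mathcal K=X_1'^*\Delta X_1$ satisfies
$$D'^*\mathcal K+\mathcal KD=(X'^{s*}U)(U^*X^s).$$
Using (F3), we can therefore compute
$$g=\mathcal K^{-1}X'^{s*}U=X_1^{-1}\Delta^{-1}C_1^*\in\mathbb C^{n\times r}$$
in $O(rn^2)$ operations. Take
$$T=X^u,\quad\Lambda=D,\quad M_e=\mathcal L(gg^*),\quad\Phi_e=[g,0],\quad\Psi=[0,E].$$
Since $\Lambda$ is diagonal, $M_e$ is formed entry by entry in $O(rn^2)$ operations. Here $Y=X_1^{-*}$.

Lemma 1 gives $\mathcal L(Y^*GY)=Y^*WY=-T_1^*Y$, which proves part 2. Multiplying (19) by $Y^*\Delta^{-1}$ on the left and by its adjoint on the right shows that
$$M=\mathcal L(gg^*+Y^*GY)=Y^*\Delta^{-1}Y.$$
This proves parts 1 and 3.

Finally, Lemma 1 gives
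$$W^{-1}=\Delta+P'-P_-\succeq(1+\tau^{-c})\Delta.$$
Hence $M_e=Y^*(\Delta^{-1}-W)Y$ lies between $\tau^{-c}M$ and $M$. Part 4 holds with $\Omega_0=gg^*$. ∎

### B.4 Proof of Theorem 2

Write $\|y\|_M=\|M^{1/2}y\|$. By parts 1 and 3 of Lemma 4, both $\|Yy\|$ and $\|T_1y\|$ are at most $\tau^c\|y\|_M$. Using the old solver in place of $P$ thus has the following effects.

- The computed $Yy$ has error at most $\tau^c\alpha\|y\|_M$.
- The computed $My$ has error at most $\tau^c\alpha\|y\|_M$ in the norm $\|\cdot\|_{M^{-1}}$.
- The computed $Y^*x=T_2^*x-T_1^*Px$ equals $Y^*\widetilde x$ exactly, for some $\widetilde x$ with $\|\widetilde x-x\|\le\tau^c\alpha\|x\|$. This uses $T_1^*=-Y^*W$.

These bounds do not involve the condition numbers of $M$ or $X$.

*Construction.* Apply Theorem 1 with $\gamma=\tau^c$ and $k=O(r\log^3(\tau/\delta))$. With $k$ solver calls, compute the vectors $\Phi\zeta_j$. The computed values are
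$$b_j=\Phi\zeta_j+Y^*e_j,\qquad\|e_j\|\le\tau^c\alpha.$$
For large $c_0$, part 3 of Lemma 4 gives
$$\mathcal L(Y^*e_je_j^*Y)\preceq\|e_j\|^2\mathcal L(Y^*Y)\preceq M/100.$$
Let $\widetilde M=k^{-1}\sum_j\mathcal L(b_jb_j^*)$. For fixed $y$, the quantity $(y^*\widetilde My)^{1/2}$ is a seminorm of $(b_1,\dots,b_k)$. On the event of Theorem 1, the triangle inequality therefore gives
$$\tfrac13M\preceq\widetilde M\preceq2M.$$
Factor $\widetilde M$ by (F3), at cost $O(kn^2)$. If it is singular, the procedure returns zero.

*Calls.* Given $x$, compute $b=Y^*\widetilde x$. Starting from $y_0=0$, iterate
$$y_{i+1}=y_i+\tfrac13\widetilde M^{-1}(b-My_i).$$
Let $y_\star=M^{-1}b$, so that $\|y_\star\|_M\le\tau^c\|x\|$. The eigenvalues of $\widetilde M^{-1}M$ lie in $[1/2,3]$. Including the solver errors, we get
$$\|y_{i+1}-y_\star\|_M\le\tfrac56\|y_i-y_\star\|_M+\tau^c\alpha\|y_i\|_M.$$
For large $c_0$ we have $\tau^c\alpha\le1/12$. After $O(\log(1/\alpha))$ iterations, it follows that $\|y_i-y_\star\|_M\le\tau^c\alpha\|x\|$.

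Return the computed value of $Px+\sigma Yy_i$. Since $\sigma Yy_\star=(P'-P)\widetilde x$, it is within $\tau^c\alpha\|x\|$ of $P'x$. This holds for all $x$ on the single event above. Each iteration uses one old call and $O(n^2)$ further operations. ∎

## Appendix C. Proof of Theorem 3

Take $\tau$ and $c_1$ from Lemma 2, and put $\bar\tau=5\tau$. Then $\log\bar\tau=O(\ell)$. We apply Lemma 3 and Theorem 2 with $\bar\tau$ in place of $\tau$. In Lemma 3 we use $\theta_0=\bar\tau^{-c_1-6}$, and we let $\mathcal Z$ be the set of $d_i$ at the start of the current stage of (9). This ensures the disjointness required by Lemma 4.

*Roots.* Start from $\mathrm{diag}(D^2,-I)$ with $d_i=1+i/n$, whose eigendata are explicit. Follow (9) to $\mathcal H_t$ with $O_1=O_2=I$, using only Lemma 3. Then obtain $P$ from $X^s$ by Gaussian elimination. A root thus has an exact solver of cost $O(n^2)$.

*Perturbations.* The factors $U$ in (9) are always computed from the unperturbed matrices $\mathcal H_s,\mathcal H_t$. Every node arises from the diagonal starting matrix through at most $4n(h+1)$ rank-one steps. Each step introduces an error of at most $3\sqrt{2\bar\tau}\,\theta_0$. The total error is therefore at most $\bar\tau^{-c_1}$, at all times.

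Within a stage, the unperturbed partial sums lie between two $4\tau$-regular matrices in the semidefinite order, so they are $4\tau$-regular. By induction, every matrix encountered is $\bar\tau$-regular.

Each rank-one step increases $\log\log\beta$ by $O(\log n)$. Hence $\log\log\beta=O(nh\log n+\log\ell)$ throughout. A step of Lemma 3, including multiplication of the table by $C^*$, therefore costs $n(n+N)\ell^{O(1)}$.

*Accuracy.* Regard the solver of a root as an $\alpha_0$-solver, where
$$\alpha_0=\bar\tau^{-c_1-c_0(3h+1)}.$$
The level-0 solver at time $t$ results from at most $3h$ applications of Theorem 2. Give each failure probability $\delta/(3h)$.

Each application draws fresh signs after its matrices are fixed, so its guarantee holds conditionally on the past. The eigendata and tables are computed without any solver calls. A failed sketch can thus spoil only the solvers descended from it. By a union bound, the level-0 solver has accuracy $\bar\tau^{-c_1}$ with probability at least $1-\delta$. Part 3 of Lemma 2 now gives (10).

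*Cost.* A call to any solver costs at most
$$n^2(ch\ell)^{3h}=n^2\ell^{O(h)}.$$
The parent of a level-$j$ node represents a model at most $2r_{j+1}$ samples older. By part 2 of Lemma 2, the increments in (9) have rank $O(r_{j+1})$. Their factors are found from the stored factors in $O(r_{j+1}n^2)$ operations, by orthonormalization and a Cholesky factorization of order $O(r_{j+1})$. Lemma 3 and Theorem 2 then build the node in
$$r_{j+1}\,n(n+N)\,\ell^{O(h)}$$
operations.

This work is spread over $r_j$ samples, and $r_{j+1}/r_j\le2n^{1/h}$. A root costs $n^2(n+N)\ell^{O(1)}$ and is spread over $r_h=n$ samples. References that arrive during a construction are multiplied by $X^*J$ directly, at cost $O(n^2)$ each. To keep a worst-case bound, do the construction in the first half of its period and clear these references in the second half.

It remains to evaluate (6). We have $\varphi_j(J\mathcal H)=X^u\varphi_j(D^*)X^{s*}J$ for the matrix of the node, and the constant tail of the reference contributes a geometric series. Using the table, (6) takes $O(n^2+nN+(n+m)^2)$ operations and one solver call.

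Summing over the $h+1$ levels and adding the least-squares update proves the bound per sample. The start-up cost is that of the first estimate, the first inverse of $\mathcal D$ and the initial root. Finally, for the stated choice of $h$,
$$n^{1/h}\ell^{O(h)}=\exp O\big(\sqrt{\log n\,\log\ell}\big)=n^{o(1)}.\qquad∎$$
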